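\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\br}{\bm{r}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\bg}{\bm{\mathsf g}}
\newcommand{\bd}{\bm{\mathsf d}}
\newcommand{\bze}{\bm{\zeta}}

\begin{document}
\title{Regret lower bounds for conjugate-gradient-based Adam with the Fletcher--Reeves parameter on separable data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes conjugate-gradient-based Adam (CoBA) with the Fletcher--Reeves parameter and damping $M/t^a$, $a>1$, on unconstrained separable logistic regression with one random example per step. Let $\kappa$ be the least ratio of the largest margin to the smallest that a separator can achieve. For step sizes $\alpha/\sqrt t$, we prove that, if $\kappa\ge20$ and $\kappa>1+2a$, the regret is almost surely at least $T^{1-a/(\kappa-1)-o(1)}$ for every $M>0$, whereas that of AMSGrad is $O(\sqrt T\log^2T)$. Three further results hold with probability tending to one as $M\downarrow0$. The regret is $O(T^{\max\{1/2,\,1-a/\kappa\}}\log^2T)$ on every separable dataset, the exponent of the lower bound is attained in dimension one, and on a certain set of three points in the plane CoBA misclassifies a training example infinitely often.
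\end{abstract}

\section{Introduction}\label{sec:intro}
Classifiers are commonly trained by applying an adaptive stochastic method such as Adam \cite{adam} to the cross entropy. Its variant AMSGrad has regret of order $\sqrt T$, up to a logarithm, for convex losses on a bounded set \cite{reddi}, even with constant momentum \cite{alacaoglu}.

Nonlinear conjugate gradient (CG) methods \cite{survey} correct the gradient by a multiple $\gamma_t$ of the previous direction. Kobayashi and Iiduka \cite{coba} inserted such a correction, damped by $M/t^a$ with $a>1$, into AMSGrad and called the result CoBA. For a bounded feasible set and bounded $(\gamma_t)$, they gave a regret bound close to that of AMSGrad. Their experiments show CoBA reducing the cross entropy and reaching full training accuracy in fewer epochs. Later guarantees for this family either restrict the coefficient of the correction to $[0,1/2]$ \cite{sato} or keep a weighted sum of the $|\gamma_t|$ in the main estimate \cite{tian}. The Fletcher--Reeves (FR) parameter \cite{fr} has also been used as a momentum coefficient \cite{wangye}.

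The basic model of training to full accuracy is logistic regression on separable data. There, gradient descent \cite{soudry}, stochastic gradient descent \cite{nacson}, and their momentum versions \cite{wang} drive the loss to zero and approach the maximum margin direction. Their asymptotic behavior is governed by the examples of smallest margin. For Adam, using one example per step can change the limit direction \cite{baek}. We know of no earlier regret lower bound that separates a damped CG method from AMSGrad in this model.

We show that CoBA with the FR parameter is also governed by the examples of \emph{largest} margin. Such an example has a tiny gradient, which the FR parameter places in a denominator at the next step. The correction then pushes that margin back down. The effect is measured by the least ratio $\kappa$ between the largest and smallest margins of a separator. For the step sizes $\alpha/\sqrt t$ analyzed in \cite{coba} and every dataset with $\kappa>1+2a$, we obtain
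\[
T^{1-\frac{a}{\kappa-1}-o(1)}\le R(T)\le T^{1-\frac a\kappa+o(1)}
\]
with probability tending to one as $M\downarrow0$ (Theorem \ref{thm:two}). If also $\kappa\ge20$, the lower bound holds almost surely for every $M>0$, and for constant step sizes too (Theorem \ref{thm:lower}). Hence no fixed $a$ lets CoBA match AMSGrad on all separable data. We also construct a dataset on which, for small $M$, the iterates with high probability never settle at full accuracy (Theorem \ref{thm:three}). None of these results assumes that the iterates converge or that the directions are bounded.

Section \ref{sec:pre} defines the problem and the algorithm. Section \ref{sec:main} states the regret bounds, Section \ref{sec:ex} gives the examples, and Section \ref{sec:ccl} lists open questions. The proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:pre}
The Euclidean inner product and norm on $\mathbb R^N$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $u^+:=\max\{u,0\}$. Squares, roots, and maxima of vectors are element-wise. The letters $c,C$ denote positive constants that do not depend on time, and $F\asymp G$ means $cG\le F\le CG$. Intervals of time consist of integers.

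\subsection{Logistic regression on separable data}
Let $\bz_1,\dots,\bz_n\in\mathbb R^N$ be feature vectors multiplied by their labels $\pm1$. The margins of $\bx$ and their extremes are
\[
u_i(\bx):=\langle\bz_i,\bx\rangle,\qquad \ell(\bx):=\min_iu_i(\bx),\qquad h(\bx):=\max_iu_i(\bx).
\]
An example attaining $\ell(\bx)$ is \emph{hardest} at $\bx$, and one attaining $h(\bx)$ is \emph{easiest}.

\begin{problem}\label{prob}
Suppose that $\ell(\bx)>0$ for some $\bx$. With $\varphi(u):=\log(1+e^{-u})$ and $f_i(\bx):=\varphi(u_i(\bx))$,
\[
\text{minimize }\sum_{i=1}^nf_i(\bx)\text{ over }\bx\in\mathbb R^N.
\]
\end{problem}

The \emph{margin ratio} of the data is the value of the linear program
\[
\kappa:=\min\{h(\bx):\ell(\bx)\ge1\}.
\]
We fix a minimizer $\bar\bx$, whose margins lie in $[1,\kappa]$. By homogeneity, $h(\bx)\ge\kappa\,\ell(\bx)$ for all $\bx$. Two-sided margin constraints of this kind are used in the relative margin machine of Shivaswamy and Jebara \cite{rmm}.

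Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. The infimum of the loss is zero, so the regret of a sequence $(\bx_t)$ is
\[
R(T):=\sum_{t=1}^Tf_{\xi_t}(\bx_t).
\]
Measuring it against the finite point $(\log T)\bar\bx$ changes it by at most $1$.

\subsection{CoBA with the Fletcher--Reeves parameter}
Fix $\bx_1\in\mathbb R^N$, $a>1$, $M,\alpha,\epsilon>0$, $b\in[0,1/2]$, $\beta_1,\beta_2\in(0,1)$, and a deterministic sequence $(\beta_{1t})\subset[0,\beta_1]$. Put $\alpha_t:=\alpha/t^b$ and $\eta_t:=M/t^a$. With $\bmm_0=\bm v_0=\hat{\bm v}_0=\bm0$ and $\bd_1=\bg_1$, Algorithm 1 of \cite{coba} on $\mathbb R^N$ reads
\begin{align}\label{eq:coba}
\begin{split}
&\bg_t:=\nabla f_{\xi_t}(\bx_t),\qquad \bd_t:=\bg_t-\eta_t\frac{\|\bg_t\|^2}{\|\bg_{t-1}\|^2}\bd_{t-1},\qquad
\bmm_t:=\beta_{1t}\bmm_{t-1}+(1-\beta_{1t})\bd_t,\\
&\bm v_t:=\beta_2\bm v_{t-1}+(1-\beta_2)\bg_t^2,\qquad \hat{\bm v}_t:=\max\{\hat{\bm v}_{t-1},\bm v_t\},\\
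&H_t:=\mathrm{diag}(\sqrt{\hat{\bm v}_t}+\epsilon),\qquad \bx_{t+1}:=\bx_t-\alpha_tH_t^{-1}\bmm_t.
\end{split}
\end{align}
The gradients never vanish, so \eqref{eq:coba} is well defined. From now on, CoBA means \eqref{eq:coba}, including the sign of the correction. Setting $M=0$ gives AMSGrad. The analysis in \cite{coba} uses $b=1/2$, and the experiments use $b=0$. We write $\ell_t:=\ell(\bx_t)$ and $h_t:=h(\bx_t)$.

\section{Regret bounds}\label{sec:main}
We first record the benchmark. Its regret bound adapts the comparator arguments of \cite{ji,wu} and is included for comparison.

\begin{proposition}\label{prop:ams}
For Problem \ref{prob}, AMSGrad satisfies $R(T)=O(T^b\log^2T)$. If $b=1/2$, then also $\ell_t\to\infty$ almost surely.
\end{proposition}

The following lower bound is proved in Appendix \ref{apx:lower}.

\begin{theorem}\label{thm:lower}
Suppose that $\kappa\ge20$ and $\kappa>1+a/(1-b)$. Then, for every $M>0$ and every choice of the remaining parameters, CoBA almost surely satisfies
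\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac{\log R(T)}{\log T}\ge1-\frac a{\kappa-1}.
\end{equation}
\end{theorem}

The right side exceeds $b$, so the gap from AMSGrad is polynomial. For instance, take $a=1+10^{-5}$, $M=10^{-4}$, and a constant step size, as in the text classification experiment of \cite{coba}. On the two scalar examples $1$ and $101$, CoBA almost surely has $R(T)\ge T^{0.989}$ for all large $T$, while AMSGrad has $R(T)=O(\log^2T)$.

The next theorem, proved in Appendix \ref{apx:upper}, shows that $\kappa$ nearly determines the regret. Whenever we let $M\downarrow0$, the data and the other parameters stay fixed, and the events concern the entire infinite run.

\begin{theorem}\label{thm:two}
Suppose that $b=1/2$. For every instance of Problem \ref{prob}, the following hold for CoBA with probability tending to one as $M\downarrow0$:
\begin{enumerate}
\item[(i)] $R(T)=O(T^{\max\{1/2,\,1-a/\kappa\}}\log^2T)$;
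\item[(ii)] if $\kappa>1+2a$, then \eqref{eq:lower} holds.
\end{enumerate}
\end{theorem}

In this sense, $a\ge\kappa/2$ is sufficient, and $a\ge(\kappa-1)/2$ is necessary, for CoBA to keep the regret bound of AMSGrad.

\section{Examples}\label{sec:ex}
Both results of this section are proved in Appendix \ref{apx:ex}.

\subsection{Data that attain the lower bound}
\begin{theorem}\label{thm:one}
Suppose that $N=1$, $b=1/2$, and $\kappa>1+2a$. With probability tending to one as $M\downarrow0$, CoBA satisfies $|\bx_t|=O(\log t)$ and $R(T)=T^{1-a/(\kappa-1)+o(1)}$.
\end{theorem}

This also limits what can be proved on bounded sets. For large $T$, the first $T$ steps of this run are unaffected by projection onto $[-D,D]$ with $D=\log^2T$. On that set the FR parameter is bounded, as \cite{coba} assumes, and the regret is at least $R(T)-1$. Thus no regret bound of the form $CD^pT^\rho$, with $C,p$ independent of $D$ and $T$, is possible for $\rho<1-a/(\kappa-1)$. This is consistent with \cite[Theorem 3.1]{coba}, whose bound involves the sizes of $\gamma_t$ and $\bd_t$.

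\subsection{Data on which misclassification recurs}
\begin{theorem}\label{thm:three}
Suppose that $b=1/2$. For all $a$, $\beta_1$, and $\epsilon$, there are $\nu,\theta>0$ such that the separable dataset
\[
\bz_1=(\theta,0),\qquad \bz_2=(0,1/\nu),\qquad \bz_3=(\theta/2,1)
\]
has the following property. For every choice of the remaining parameters, with probability tending to one as $M\downarrow0$, CoBA has $\ell_t<0$ for infinitely many $t$. In particular, its training loss does not tend to zero.
\end{theorem}

On the same data, AMSGrad almost surely classifies every example correctly from some time on, by Proposition \ref{prop:ams}. The cause of the failure is a feedback loop. A correction that lowers $u_3$ lowers $u_1$ about twice as fast, and this makes the next correction larger.

\section{Conclusion and Future Work}\label{sec:ccl}
On separable data, the regret of CoBA with the FR parameter is controlled by the margin ratio, and no fixed damping exponent preserves the guarantee of AMSGrad. For step sizes $\alpha/\sqrt t$ and small $M$, the exponents in our two bounds differ only in having $\kappa-1$ or $\kappa$ in the denominator, and the lower one is attained.

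We have not determined the exact exponent for $N\ge2$, or whether the condition $\kappa\ge20$ can be removed from Theorem \ref{thm:lower}. The results are asymptotic and do not predict the outcome of a run of fixed length. Mini-batches and the other four CG parameters in \cite{coba} are not covered.

\appendix
\section{Common estimates}
Let $\sigma(u):=-\varphi'(u)=1/(1+e^u)$. Then $\sigma(u)\asymp e^{-u^+}$ and $\max\{\sigma(u),-u\}\le\varphi(u)\le e^{-u}$. The diagonal entries of $H_t$ are nondecreasing in $t$ and lie in $[\epsilon,C]$.

As is classical for the FR method, $\bze_t:=\bd_t/\|\bg_t\|^2$ obeys a linear recursion. With $\bze_0:=\bm0$,
\begin{equation}\label{eq:zeta}
\bze_t=\frac{\bg_t}{\|\bg_t\|^2}-\eta_t\bze_{t-1},\qquad \bd_t=\bg_t-\eta_t\|\bg_t\|^2\bze_{t-1}.
\end{equation}
Hence, for $t\ge2$,
\begin{equation}\label{eq:split}
\bd_t=-p_t\bz_{\xi_t}+q_t\bz_{\xi_{t-1}}+\br_t,
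\end{equation}
where
\[
p_t:=\sigma(u_{\xi_t}(\bx_t)),\qquad q_t:=\frac{\eta_tp_t^2\|\bz_{\xi_t}\|^2}{p_{t-1}\|\bz_{\xi_{t-1}}\|^2},\qquad \br_t:=\eta_t\eta_{t-1}\|\bg_t\|^2\bze_{t-2}.
\]
When $\bmm_k$ is expanded, $\bd_t$ has the coefficient $\pi_{t,k}:=(1-\beta_{1t})\prod_{j=t+1}^k\beta_{1j}$. It satisfies $0\le\pi_{t,k}\le\beta_1^{k-t}$ and $\pi_{t,t}\ge1-\beta_1$.

Since $\bmm_t$ lies in the span of the data, it is a combination of the $\bz_i$ with coefficients at most $C\|\bmm_t\|$ in absolute value. Together with $c\alpha_t\|\bmm_t\|^2\le\langle\bmm_t,\bx_t-\bx_{t+1}\rangle$, this gives the first of the inequalities
\begin{equation}\label{eq:span}
\alpha_t\|\bmm_t\|\le C\max_i|u_i(\bx_{t+1})-u_i(\bx_t)|,\qquad \|\bd_{t+1}\|\le C(\|\bmm_t\|+\|\bmm_{t+1}\|).
\end{equation}
The second follows from \eqref{eq:coba}.

Let $W_t:=\lceil\log^2t\rceil$, and call $J_t:=[t,t+W_t)$ the \emph{window} at $t$. Let $\mathcal E(t_0)$ be the event that, for all $t\ge t_0$ and all pairs $(i,j)$, at least $W_t/(4n^2)$ times $k\in J_t$ have $(\xi_{k-1},\xi_k)=(i,j)$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by $\xi_1,\dots,\xi_t$.

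\begin{lemma}\label{lem:sample}
(i) $\mathbb P(\mathcal E(t_0))\to1$ as $t_0\to\infty$.

(ii) Fix $k\ge1$. Let $S_t\in[0,1]$ be $\mathcal G_{t-1}$-measurable, and let $\chi_t\in\{0,1\}$ be $\mathcal G_{t+k-1}$-measurable with $\mathbb E[\chi_t|\mathcal G_{t-1}]\ge n^{-k}$ whenever $S_t>0$. Almost surely, for all large $T$ and all intervals $I\subset[1,T]$,
\[
\sum_{t\in I}S_t\le2n^k\Big(\sum_{t\in I}S_t\chi_t+4k\log T\Big).
\]
\end{lemma}
\begin{proof}
(i) A window provides at least $W_t/2$ independent pairs. By the Chernoff bound, a given $(t,i,j)$ fails with probability at most $e^{-W_t/(16n^2)}$, which is summable in $t$.

(ii) Since $1-e^{-S}\ge S/2$ on $[0,1]$, we have $\mathbb E[\exp(S_t/(2n^k)-S_t\chi_t)|\mathcal G_{t-1}]\le1$. By Markov's inequality, the sum of these exponents over one residue class modulo $k$ in $I$ exceeds $4\log T$ with probability at most $T^{-4}$. There are at most $kT^2$ choices of interval and class, so the Borel--Cantelli lemma applies.
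\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{apx:lower}
The first lemma gives the lower bound on any long stretch where the remainder $\br_t$ is negligible.

\begin{lemma}\label{lem:core}
Suppose that $\kappa>1$ and $a/(\kappa-1)<s<1-b$. Almost surely, for all large $T$, the following two statements are not both true:
\begin{enumerate}
\item[(a)] $R(T)\le T^{1-s}$;
\item[(b)] there is an interval $I\subset[T/2,T]$ of length at least $T/\log^2T$ such that $h_t\le4a\log T$ on $I$ and, on every subinterval of $I$, $\sum\|\br_t\|\le T^{-1/2}\sum q_t+T^{1-s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume both. Apply Lemma \ref{lem:sample}(ii) with $S_t$ the indicator of $\ell_t<0$ and $\chi_t$ the indicator that $\xi_t$ is hardest. At most $CT^{1-s}$ times in $I$ have $\ell_t<0$. So we can choose $t_1-1,t_1$ in the first third of $I$ and $t_2$ in the last third, all with $\ell_t\ge0$. By \eqref{eq:span}, $\|\bmm_{t_1-1}\|\le CT^b\log T$. The sums below are over $[t_1,t_2)$.

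Let $H_\infty:=\lim H_t$, and let $\bm\psi$ minimize $\langle\bm\psi,H_\infty^{-1}\bm\psi\rangle$ over the convex hull of the data. Optimality and $\langle\bm\psi,\bar\bx\rangle\ge1$ give $\langle\bm\psi,H_\infty^{-1}\bz_i\rangle\ge\langle\bm\psi,H_\infty^{-1}\bm\psi\rangle\ge c$. Hence $\langle\bm\psi,H_t^{-1}\bz_i\rangle\asymp1$ for all $i$ and large $t$. Expanding the momentum and using \eqref{eq:split}, we obtain
\[
-4a\log T\le\langle\bm\psi,\bx_{t_2}-\bx_{t_1}\rangle\le T^{-b}\Big(C\|\bmm_{t_1-1}\|+C\sum(p_t+\|\br_t\|)-c\sum q_t\Big).
\]
Since $\sum p_t\le R(T)$ and $b<1-s$, (a) and (b) imply $\sum q_t\le CT^{1-s}$. The same expansion then yields
\[
\sum\big(p_t+q_t+T^b\|\bx_{t+1}-\bx_t\|\big)\le CT^{1-s}.
\]
Therefore there is a block $\{t-1\}\cup J_t$ on which this sum is at most $CT^{-s}\log^4T$. The iterate moves by $o(1)$ on this block. By Lemma \ref{lem:sample}(i), an example that is easiest at $\bx_t$ is followed there by one that is hardest at $\bx_t$. The values of $p$ and $q$ at that step give
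\[
e^{-\ell_t^+}\le T^{-s+o(1)},\qquad T^{-a}e^{h_t-2\ell_t}\le T^{-s+o(1)}.
\]
Now $\kappa>2$ and $h_t-2\ell_t\ge(\kappa-2)\ell_t$. Thus $(\kappa-2)s\le a-s+o(1)$, contrary to the choice of $s$.
\end{proof}

For arbitrary $M$, the iterates may make huge jumps. We show that a state from which this can happen is likely to incur a large loss soon. Let $K:=2n+6$. A \emph{continuation} at $t$ is a run with the actual $\xi_1,\dots,\xi_{t-1}$ and arbitrary later indices. Call $t$ \emph{safe} if every continuation has $\ell_j\ge-t$ for $t\le j\le t+K$. Whether $t$ is safe is $\mathcal G_{t-1}$-measurable.

\begin{lemma}\label{lem:safe}
Suppose that $\kappa\ge20$. Almost surely, every sufficiently large safe time $t$ satisfies
\[
h_t\le4a\log t,\qquad \eta_t^2\|\bze_t\|\le t^{1-a/10}.
\]
\end{lemma}
\begin{proof}
If a hardest example is drawn at time $j$, then $h\ge\kappa\ell$ gives
\begin{equation}\label{eq:hard}
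\|\bg_j\|\ge ce^{-h_j^+/20}.
\end{equation}
We claim that every continuation has $h_j\le4a\log t$ for $t\le j\le t+2$. Suppose that this fails at $j$. We choose the indices from $j$ on so as to contradict safety. Call a time $k$ \emph{exposed} if $h_k>4a\log t$ and $\|\bze_{k-1}\|\le e^{h_k}$.

\emph{Step 1: an exposed time can be reached by $j+2$.} Draw hardest examples at $j$ and $j+1$, and suppose that none of $j,j+1,j+2$ is exposed. Then $E:=\|\bze_{j-1}\|>e^{h_j}>t^{4a}$. By \eqref{eq:zeta} and \eqref{eq:hard}, $\|\bze_j\|\asymp\eta_tE$, which is less than $E$. As $j+1$ is not exposed, $h_{j+1}\le\log E$. Since $\eta_t^2E\ge cE^{1/2}$, the same argument gives $\|\bze_{j+1}\|\asymp\eta_t^2E$ and $h_{j+2}\le\log E$. All margins at these three times lie in $[-t,\log E]$, so \eqref{eq:span} and \eqref{eq:hard} yield
\[
ct^{-b-2a}E^{9/10}\le\alpha_{j+1}\|\bd_{j+1}\|\le C(t+\log E).
\]
This is false for large $t$, because $t^{1+b+2a}\le t^{7a/2}\le E^{7/8}$.

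\emph{Step 2: the largest margin cannot keep tripling.} At an exposed time $k$, draw an easiest example. Then $\|\bg_k\|\asymp e^{-h_k}$ and
\begin{equation}\label{eq:exposed}
\bze_k=\bg_k/\|\bg_k\|^2+o(e^{h_k}),\qquad \|\bd_k\|=o(1).
\end{equation}
If $h_{k+1}>3h_k$, then $k+1$ is exposed, and we repeat.

These steps leave $H_k$ unchanged. Indeed, once every example has been drawn, $\hat{\bm v}$ is bounded away from zero in each coordinate in which some $\bz_i$ is nonzero, so $\bg_k^2\le\hat{\bm v}_{k-1}$ for large $t$. Hence
\begin{equation}\label{eq:coast}
\bx_{k+1}-\bx_k=\beta'_k(\bx_k-\bx_{k-1})+o(1),\qquad \beta_k'\in[0,1].
\end{equation}
Suppose that there are $2n+1$ consecutive triplings. Then two of them, at $k$ and $k'\ge k+2$, have $h_{k+1}$ and $h_{k'+1}$ attained by the same example $i$. The margin $u_i$ increases at step $k$, so by \eqref{eq:coast} its later increments are at least $-o(1)$. Thus $u_i(\bx_{k'-1})\ge0$, and \eqref{eq:coast} gives $h_{k'+1}\le2h_{k'}+o(1)$, a contradiction.

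\emph{Step 3: a large loss.} We have reached an exposed time $k\le t+2n+4$ at which an easiest example $i$ is drawn and $h_{k+1}\le3h_k$. Draw a hardest example at $k+1$. By \eqref{eq:hard}, $\|\bg_{k+1}\|^2\ge ce^{-3h_k/10}$. By \eqref{eq:exposed}, $-\langle\bz_i,H_{k+1}^{-1}\bze_k\rangle\ge ce^{h_k}$. By \eqref{eq:span}, $\alpha_k\|\bmm_k\|\le C(t+h_k)$. So \eqref{eq:zeta} gives
\[
u_i(\bx_{k+2})\le C(t+h_k)-ct^{-a-b}e^{7h_k/10}<-t,
\]
where we used $t^{1+a+b}\le t^{5a/2}\le e^{5h_k/8}$. This contradicts safety and proves the claim.

Finally, take the continuation with the actual $\xi_t$ and a hardest example at $t+1$. The claim and \eqref{eq:span} give $\|\bd_{t+1}\|\le Ct^{1+b}$, while \eqref{eq:hard} gives $\|\bg_{t+1}\|^2\ge ct^{-2a/5}$. By \eqref{eq:zeta}, $\eta_t^2\|\bze_t\|\le Ct^{1+b-3a/5}$. This suffices because $b<a/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
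Fix $s$ with $a/(\kappa-1)<s<\min\{a/10,1-b\}$, and suppose that $R(T)\le T^{1-s}$ for a large $T$. We verify (b) of Lemma \ref{lem:core}.

If $t$ is not safe, then with conditional probability at least $n^{-K-1}$ some $j\in[t,t+K]$ has $f_{\xi_j}(\bx_j)>t$. No such loss occurs for $t\in[T/2,T-K]$. By Lemma \ref{lem:sample}(ii), this range contains at most $C\log T$ unsafe times. It therefore contains an interval $I$ of length at least $T/\log^2T$ that is safe, together with the two times before it. For $t\in I$, Lemma \ref{lem:safe} and \eqref{eq:zeta} give $h_t\le4a\log T$ and $\eta_t^2/p_{t-1}\le C_0t^{1-a/10}$.

Apply Lemma \ref{lem:sample}(ii) with $S_t:=\min\{1,\eta_t^2/(C_0t^{1-a/10}p_{t-1})\}$ and $\chi_t$ the indicator that $\xi_t$ is hardest. For $t\in I$ with $\chi_t=1$, \eqref{eq:hard} gives $\eta_t^2/p_{t-1}\le CT^{-3a/5}q_t$. Summing $\|\bze_t\|\le C/p_t+\|\bze_{t-1}\|/2$ first, we obtain on every subinterval of $I$
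\[
\sum\|\br_t\|\le C\sum\frac{\eta_t^2}{p_{t-1}}+CT^{1-a/10}\le CT^{-3a/5}\sum q_t+CT^{1-a/10}\log T.
\]
Thus (b) holds, contradicting Lemma \ref{lem:core}. Letting $s$ decrease to $a/(\kappa-1)$ along a sequence proves the theorem.
\end{proof}

\section{Proofs of Theorem \ref{thm:two} and Proposition \ref{prop:ams}}\label{apx:upper}
We remove the momentum with an auxiliary sequence, a standard device (see, e.g., \cite{wang}). Let $\lambda_t:=\sum_{k\ge t}\alpha_k\pi_{t,k}$, so that $(1-\beta_1)\alpha_t\le\lambda_t\le\alpha_t/(1-\beta_1)$. Given $t_0\ge2$, define
\begin{equation}\label{eq:w}
\bw_{t_0}:=\bx_{t_0},\qquad \bw_{t+1}:=\bw_t+\lambda_tH_t^{-1}(p_t\bz_{\xi_t}-q_t\bz_{\xi_{t-1}}).
\end{equation}
In $\bx_{t_0}-\bx_t$, the vector $\bd_j$ has the coefficient $\sum_{k=j}^{t-1}\alpha_k\pi_{j,k}H_k^{-1}$. This differs from $\lambda_jH_j^{-1}$ by at most $C\alpha_j(\beta_1^{t-j}+\sum_{k\ge j}\beta_1^{k-j}\|H_j^{-1}-H_k^{-1}\|)$. Since $\sum_k\|H_k^{-1}-H_{k+1}^{-1}\|\le N/\epsilon$, it follows that
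\begin{equation}\label{eq:close}
\|\bx_t-\bw_t\|\le C\Big(\alpha_{t_0}\|\bmm_{t_0-1}\|+\max_{t_0\le j<t}\alpha_j\|\bd_j\|+\sum_{t_0\le j<t}\alpha_j\|\br_j\|\Big).
\end{equation}
The norms $\|\bx\|_t^2:=\langle\bx,H_t\bx\rangle/\det H_t$ are nonincreasing in $t$ and uniformly equivalent to $\|\cdot\|$. Put $V_t(\by):=\|\bw_t-\by\|_{t-1}^2$ and $\bar\bw_t:=(\bw_t+\bw_{t+1})/2$. Then
\begin{equation}\label{eq:fejer}
V_{t+1}(\by)-V_t(\by)\le\frac{2\lambda_t}{\det H_t}\Big(p_tu_{\xi_t}(\bar\bw_t-\by)-q_tu_{\xi_{t-1}}(\bar\bw_t-\by)\Big).
\end{equation}

\begin{lemma}\label{lem:upper}
Consider a run in which $\|\bx_t-\bw_t\|$ and $\|\bx_{t+1}-\bx_t\|$ are bounded. Let $s:=\min\{1-b,a/\kappa\}$ if $M>0$, and $s:=1-b$ if $M=0$. Then
\[
R(T)=O(T^{1-s}\log^2T),\qquad \|\bw_T\|^2=O(T^{1-b-s}\log^2T).
\]
\end{lemma}
\begin{proof}
Constants here may depend on the run. Use \eqref{eq:fejer} with $\by_t:=(s\log t)\bar\bx$, and write $u:=u_{\xi_t}(\bx_t)$ and $u':=u_{\xi_{t-1}}(\bx_{t-1})$. For $B\ge0$, we have $(1+e^{u'})(B-u')^+\le2e^B+\varphi(u')$. Since $q_t\le C\eta_tp_t(1+e^{u'})$ and $\eta_tt^{\kappa s}\le M$,
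\[
-q_tu_{\xi_{t-1}}(\bar\bw_t-\by_t)\le q_t(\kappa s\log t+C-u')\le Cp_t+C\eta_t\varphi(u').
\]
Convexity gives $\sigma(u)(u-v)\le\varphi(v)-\varphi(u)$ for every $v$. So the bracket in \eqref{eq:fejer} is at most
\[
\sigma(u)(u+C-s\log t)+C\eta_t\varphi(u')\le Ct^{-s}-\varphi(u)+C\eta_t\varphi(u').
\]
Let $U:=\max_{t_0\le t\le T+1}V_t(\by_t)$. Replacing $\by_t$ by $\by_{t+1}$ changes $V_{t+1}$ by at most $C(1+\sqrt U)/t$. We sum over $t$ and use $\eta_t\to0$ to absorb the terms $\eta_t\varphi(u')$. For every $T'\in[t_0,T]$, this gives
\[
V_{T'+1}(\by_{T'+1})+c\sum_{t=t_0}^{T'}\alpha_tf_{\xi_t}(\bx_t)\le CT^{1-b-s}\log T+C\sqrt U\log T.
\]
Hence both $U$ and the weighted sum of losses are $O(T^{1-b-s}\log^2T)$, and the lemma follows.
\end{proof}

Next, we show that the hypothesis of Lemma \ref{lem:upper} holds for small $M$. Let $b=1/2$ and $A_t:=\log(1/\eta_t)$. In the next lemma and its applications, $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly in $t\ge t_0$ and in the admissible $M$. For a window $J_t$, define
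\[
P_i:=\frac1{\alpha_tW_t}\sum_{k\in J_t:\,\xi_k=i}\lambda_kp_k,\qquad Q_i:=\frac1{\alpha_tW_t}\sum_{k\in J_t:\,\xi_{k-1}=i}\lambda_kq_k.
\]

\begin{lemma}\label{lem:calm}
There are $\delta,\delta_1\in(0,1/40]$ with $\delta_1<a-1$ such that the following holds. For every large $t_0$ there is $M_0\in(0,1/2]$ such that, for $0<M\le M_0$, on $\mathcal E(t_0)$, and for all $t\ge t_0$,
\begin{gather}
h_t\le A_t+(\tfrac12+\delta_1)\log t,\label{eq:I1}\\
h_t-2\ell_t^+\le A_t+(\tfrac12-\delta)\log t,\label{eq:I2}\\
\|\br_t\|\le Ct^{1/2+\delta_1-a},\qquad \alpha_tq_t+\|\bx_{t+1}-\bx_t\|\le Ct^{-\delta},\qquad \|\bx_t-\bw_t\|=o(1).\label{eq:small}
\end{gather}
Moreover, with the margins evaluated at $\bx_t$ or at $\bw_t$,
\begin{equation}\label{eq:PQ}
P_i\asymp e^{-u_i^+},\qquad Q_i\asymp\frac{\eta_te^{u_i^+}}{\|\bz_i\|^2}\sum_j\|\bz_j\|^2e^{-2u_j^+},
\end{equation}
where the implied constants depend only on $n$ and $\beta_1$.
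\end{lemma}
\begin{proof}
Constants in this proof do not depend on $t_0$ or $M$. The first $2t_0$ steps are continuous in $M$ and involve finitely many index sequences. So we can choose $M_0$ such that $h_t\le A_t$ and $\|\bd_t\|\le C$ for $1\le t\le2t_0$. In particular, \eqref{eq:I1} and \eqref{eq:I2} hold at these times. Assume inductively that they hold for all $t<t_2$, where $t_2>2t_0$.

\emph{Step 1: the steps before $t_2$ are small.} From $\|\bze_t\|\le Ce^{h_t^+}+\|\bze_{t-1}\|/2$ and \eqref{eq:I1}, we get $\eta_t\|\bze_t\|\le Ct^{1/2+\delta_1}$. This gives the bound on $\br_t$, and $\sum_{t_0\le t<t_2}\alpha_t\|\br_t\|=o(1)$.

If $\|\bx_t-\bx_{t-1}\|\le1$, then \eqref{eq:I2} gives $q_t\le C\eta_te^{h_t^+-2\ell_t^+}\le Ct^{1/2-\delta}$. The momentum is a convex combination of zero and earlier directions. By induction, $\|\bd_t\|,\|\bmm_t\|\le Ct^{1/2-\delta}$ and $\|\bx_{t+1}-\bx_t\|\le Ct^{-\delta}\le1$. With \eqref{eq:close}, this proves \eqref{eq:small} for $t<t_2$.

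Thus the margins vary by $o(1)$ on each block $\{t-1\}\cup J_t$ before $t_2$. The definition of $\mathcal E(t_0)$ now gives \eqref{eq:PQ} for these windows.

\emph{Step 2: confinement.} Let $t_1\in[t_0,t_2]$ and $\Lambda\le h_{t_1}$ satisfy $L:=h_{t_1}-\Lambda+\delta\log t_2\le\log t_2$. Suppose that each $t\in[t_1,t_2)$ has $h_t\ge\Lambda$ and
\begin{equation}\label{eq:alt}
h_t\ge A_t+\ell_t^++\delta\log t\qquad\text{or}\qquad \ell_t\ge(\tfrac12+\delta)\log t.
\end{equation}
We claim that every margin changes by at most $C_1L$ between $t_1$ and $t_2$, where $C_1\ge1$ is also independent of $\delta$ and $\delta_1$.

Take $\by:=\bw_{t_1}-L\bar\bx$. Then $h(\by)\le\Lambda-\delta\log t_2+1$ and $V_{t_1}(\by)\le C_0L^2$. Consider a window $J_t\subset[t_1,t_2)$ with $V_t(\by)\le2C_0L^2$, so that $|u_i(\bar\bw_k-\by)|\le CL$ on it. Put $F:=\alpha_tW_t\eta_te^{h_t-2\ell_t^+}$ and sum \eqref{eq:fejer} over $J_t$, using \eqref{eq:PQ}.
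\begin{itemize}
\item The $q$-terms of an easiest example contribute at most $-c\delta F\log t_2$.
\item A $q$-term of example $i$ is positive only if $u_i(\bx_t)\le h_t-\delta\log t+2$. Since \eqref{eq:alt} implies $h_t\ge\delta\log t$, such terms contribute at most $Ct^{-\delta}F\log t_2$.
\item The $p$-terms contribute at most $C\alpha_tW_te^{-\ell_t^+}L$. This is at most $Ct^{-\delta}F\log t_2$ in the first case of \eqref{eq:alt}, and at most $CW_tt^{-1-\delta}L$ in the second.
\end{itemize}
For large $t_0$, $V$ therefore grows by at most $CW_tt^{-1-\delta}L$ over the window. Along consecutive windows starting at $t_1$, these amounts sum to $o(1)L$. So the bound $V\le2C_0L^2$ persists. A final incomplete window moves the iterate by $o(1)$, and the claim follows.

Now fix $\delta_1:=\min\{1/(40C_1),(a-1)/2\}$ and $\delta:=\delta_1/(2C_1+4)$.

\emph{Step 3: \eqref{eq:I1} holds at $t_2$.} Suppose not. Let $t_1-1$ be the last time before $t_2$ with $h_t\le A_t+(\frac12+2\delta)\log t$, and let $\Lambda$ be this threshold at $t_1-1$. The threshold increases with $t$, and exceeding it implies \eqref{eq:alt}. Also, $h_{t_1}\le\Lambda+1$. Step 2 gives
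\[
h_{t_2}\le A_{t_2}+(\tfrac12+2\delta+C_1\delta)\log t_2+C.
\]
As $2\delta+C_1\delta=\delta_1/2$, this is a contradiction.

\emph{Step 4: \eqref{eq:I2} holds at $t_2$.} Suppose not. Consider the two conditions
\[
h_t\le A_t+(\tfrac12-\delta_1)\log t,\qquad \ell_t\ge0.3\log t.
\]
By \eqref{eq:I1}, the second implies $h_t-2\ell_t^+\le A_t$. So neither holds at $t_2$. Let $t_1-1$ be the last earlier time at which one holds, and let $\Lambda$ be the threshold of the first condition at $t_1-1$. On $[t_1,t_2)$ we have $h_t\ge\Lambda$ and the first case of \eqref{eq:alt}.

If the first condition holds at $t_1-1$, then $L\le1+\delta\log t_2$, and Step 2 gives $h_{t_2}\le A_{t_2}+(\frac12-\delta_1+C_1\delta)\log t_2+C$. If the second holds, then $L\le1+3\delta_1\log t_2$ by \eqref{eq:I1}, and Step 2 gives $h_{t_2}-2\ell_{t_2}^+\le A_{t_2}+9C_1\delta_1\log t_2+C$. Either bound implies \eqref{eq:I2} for large $t_0$. This closes the induction.
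\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Work on $\mathcal E(t_0)$ with $M\le M_0$. By Lemma \ref{lem:sample}(i), its probability can be made arbitrarily close to one. Part (i) follows from \eqref{eq:small} and Lemma \ref{lem:upper}.

For (ii), let $a/(\kappa-1)<s<1/2$. For large $T$, \eqref{eq:I1} gives $h_t\le4a\log T$ on $[T/2,T]$, and \eqref{eq:small} gives $\sum_{T/2\le t\le T}\|\br_t\|\le C\sqrt T\le T^{1-s}$. So (b) of Lemma \ref{lem:core} holds, and almost surely (a) fails for all large $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ams}]
For $M=0$ we have $q_t=0$, $\br_t=\bm0$, and $\|\bd_t\|\le C$. The regret bound follows from \eqref{eq:close} and Lemma \ref{lem:upper}.

Let $b=1/2$. On $\mathcal E(t_0)$ with $t_0$ large, \eqref{eq:small} and \eqref{eq:PQ} hold directly. Since $R(T)=o(T)$, \eqref{eq:PQ} gives $\limsup\ell_t=\infty$. Suppose that $\ell_{t_1}\ge\Lambda\ge0$ and $\ell_t<\Lambda$ on $(t_1,t_2]$. Use \eqref{eq:fejer} with $\by:=\bw_{t_1}+L\bar\bx$ for a large constant $L$. In each window, a hardest example contributes at most $-c\alpha_tW_te^{-\Lambda}$. The positive terms contribute at most $C\alpha_tW_te^{-\Lambda-L}$, because $\sigma(u)(u-v)\le e^{-v}$. So $V$ decreases from window to window, and $\ell_{t_2}\ge\Lambda-C$. Hence $\ell_t\to\infty$.
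\end{proof}

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:three}}\label{apx:ex}
We work on $\mathcal E(t_0)$ with $M\le M_0$, and divide $[t_0,\infty)$ into consecutive windows. Quantities are evaluated at the start $t$ of a window, and $\Delta$ denotes the change over that window. By \eqref{eq:small}, $\Delta\bw=o(1)$.

\begin{proof}[Proof of Theorem \ref{thm:one}]
We may assume that the data are positive. Let $z$ be the smallest example, so that the largest is $\kappa z$. Put $s:=a/(\kappa-1)<1/2$. If $z\bw_t\le s\log t-L$ and $t$ is large, then \eqref{eq:PQ} gives
\[
\sum_iQ_i\le C\eta_te^{(\kappa-1)(z\bw_t)^+}\sum_iP_i\le Ce^{-L}\sum_iP_i.
\]
For a large constant $L$, this yields $\Delta\bw\ge cW_tt^{-1/2-s}$, whereas $\Delta\log t\le W_t/t$. Hence eventually $\ell_t\ge s\log t-C$, and $R(T)=O(T^{1-s})$. Theorem \ref{thm:two}(ii) supplies the matching exponent, and \eqref{eq:I1} gives $|\bx_t|=O(\log t)$.
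\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
We choose $\nu\ge10(a+1)$, an auxiliary constant $L$, $\theta$, $t_0$, and $1/M$ sufficiently large, in this order. In this proof, $c$ and $C$ depend only on $\beta_1$ and $\epsilon$.

In \eqref{eq:w}, replace $H_k$ by its value at the start of the current window. By \eqref{eq:small} and the bounded variation of $H_k^{-1}$, this changes $\bw$ by $o(1)$ in total. Let $u_i:=u_i(\bw_t)$ and $\ell:=\ell(\bw_t)$. Then $u_3=u_1/2+\nu u_2$, $\kappa=\nu+1/2$, and
\begin{equation}\label{eq:plane}
\Delta u_1=\omega_1\big(P_1-Q_1+\tfrac12(P_3-Q_3)\big),\qquad \Delta u_2=\omega_2\big(P_2-Q_2+\nu(P_3-Q_3)\big),
\end{equation}
where $\omega_1:=\alpha_tW_t\theta^2/H_{t,11}$ and $\omega_2:=\alpha_tW_t/(\nu^2H_{t,22})$. Since $H_{t,11}\le\theta+\epsilon$ and $\epsilon\le H_{t,22}\le1+\epsilon$, the choice of $\theta$ makes $\omega_1/\omega_2$ as large as we wish. By \eqref{eq:PQ},
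\[
Q_3\asymp\eta_te^{u_3^+}\big(e^{-2u_1^+}+(\nu\theta)^{-2}e^{-2u_2^+}+e^{-2u_3^+}\big).
\]
We use the coordinates
\[
X:=\nu u_2-\tfrac12u_1-A_t=u_3-u_1-A_t,\qquad Y:=(\nu-\tfrac12)u_2-A_t,
\]
for which $u_1-u_2=2(Y-X)$.

\emph{Step 1: directions of motion.} Assume $u_1\ge-2$. If $X\ge-L-1$, then $u_2$, $u_3-u_1$, and $u_3-u_2$ all tend to infinity with $t_0$. In that case $P_3=o(\min\{P_1,P_2\})$ and $Q_1+Q_2=o(Q_3)$. We obtain three facts.
\begin{enumerate}
\item[(F1)] Suppose that $X\ge L-1$. Then $Q_3\ge ce^XP_1\ge8P_1$. By \eqref{eq:plane}, $\Delta u_1\le-\omega_1Q_3/4<0$ and $\Delta u_2\ge\omega_2(P_2-2\nu Q_3)$. Hence
\[
\Delta X\ge\nu\omega_2(P_1+P_2)-\Delta A.
\]
\item[(F2)] Suppose that $X\le-L$ and $Y-X\le6L$. Then $\ell^+\ge u_1^+-12L$. So $Q_1=o(P_1)$, $Q_3\le(Ce^{-L}+o(1))P_1$, and $P_2\le Ce^{12L}P_1$. By \eqref{eq:plane}, $\Delta u_1\ge\omega_1(P_1+P_3)/2$ and $\Delta u_2\le\Delta u_1/(4\nu)$. Hence
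\[
\Delta X<0,\qquad \Delta(Y-X)\ge\omega_1P_1/8.
\]
\item[(F3)] Suppose that $|X|\le L+1$ and $Y\le3L+3$. Then $Q_3\asymp e^XP_1\asymp e^{3X-2Y}P_2$. Hence
\[
\Delta u_2\ge\omega_2P_2/2\ \text{ if }Y\ge3L,\qquad \Delta u_2\le-\omega_2Q_3\ \text{ if }Y\le-3L.
\]
\end{enumerate}
Suppose, for a contradiction, that $\ell\ge-1$ at the start of every sufficiently late window. Let $t_1$ be the first window start from which on $u_1\ge-1$. We have $\nu u_2\le A_{t_1}+L$ at $t_1$. If $t_1=t_0$, this holds for small $M$. Otherwise, $u_1$ increased over the preceding window, so (F1) shows that $X<L-1$ there.

\emph{Step 2: $Z:=\max\{|X|,|Y|/3\}$ is at least $L$ from $t_1$ on.} At $t_1$ we have $Y\le L-A_{t_1}/(2\nu)$, so $Z>L+1$. Since increments are $o(1)$, it suffices to show that $Z$ increases whenever $L\le Z\le L+1$.

We first bound $\Delta A$ at such a time. After $t_1$, whenever $u_2\ge1$, we have $\nu P_3\le CP_2$, so \eqref{eq:plane} gives $\Delta(e^{u_2})\le C\omega_2$. Summing over windows,
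\[
e^{u_2}\le e^{(A_t+L)/\nu}+e^2+C\alpha\sqrt t/\nu^2.
\]
When $Z\le L+1$, we have $u_2\ge(A_t-3L-3)/(\nu-\frac12)$, so the first two terms are $o(e^{u_2})$. It follows that $\omega_2P_2\ge cW_t/t$. For large $\nu$, we conclude that
\[
\Delta A\le aW_t/t\le\nu\omega_2P_2/4.
\]
Now (F1) applies if $Z=X$, (F2) applies if $Z=-X$, and (F3) applies if $Z=|Y|/3$. In each case the quantity attaining $Z$ increases.

\emph{Step 3: eventually $Y-X\ge L$.} From here on the run is fixed and $t\to\infty$. By \eqref{eq:I1} and $h\ge\kappa\ell$, eventually $\ell\le0.1\log t$. By Lemma \ref{lem:upper}, all margins, and hence $X$ and $Y$, are $O(t^{1/4})$. Call an increment \emph{fast} if its size is at least a fixed positive multiple of $W_tt^{-0.6}$. These sizes sum to order $t^{0.4}$. So a quantity that is $O(t^{1/4})$ cannot have fast increments of one sign forever.

If $X\ge L-1$ at a late time, then by (F1) $X$ increases fast forever. Thus eventually $X<L-1$. By Step 2, each late state then lies in one of the sets
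\[
\mathcal A:=\{X\le-L\},\qquad \mathcal B:=\{|X|<L,\ Y\ge3L\},\qquad \mathcal D:=\{|X|<L,\ Y\le-3L\}.
\]
In $\mathcal D$, $u_2$ decreases fast by (F3), so the state leaves $\mathcal D$. It could return only from a nearby point of $\mathcal A$, where $X$ decreases by (F2). So it eventually stays in $\mathcal A\cup\mathcal B$. In $\mathcal B$ we have $Y-X>2L$. Whenever $Y-X\le2L$, the state is therefore in $\mathcal A$, and $Y-X$ increases fast by (F2). This proves the assertion of Step 3.

\emph{Step 4: contradiction.} Eventually $u_1\ge u_2+2L$ and $u_2\ge-1$. Hence $\ell^+=u_2^+$, $2\nu P_1\le P_2/4$, and $Q_2\le P_2/4$. By \eqref{eq:plane},
\[
\nu^2H_{t,22}\,\Delta u_2-2\nu\theta^{-2}H_{t,11}\,\Delta u_1=\alpha_tW_t\big(P_2-Q_2-2\nu(P_1-Q_1)\big)\ge\tfrac12\alpha_tW_tP_2.
\]
The right side is fast, so its sum up to time $T$ has order at least $T^{0.4}$. The entries of $H_t$ are monotone and bounded, so summation by parts bounds the sum of the left side by $O(T^{1/4})$. This is a contradiction.

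Therefore $\ell(\bw_t)<-1$ infinitely often. By \eqref{eq:small}, $\ell_t<0$ at those times.
\end{proof}

\end{document}
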